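# Which Semivalues of Tuples Can Be Approximated? A Dichotomy under Almost-Everywhere Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value of a database tuple has a multiplicative FPRAS for every conjunctive query. We ask which other measures of contribution have this property. We consider all semivalues with efficiently computable weights, a family that includes the Shapley value, the causal effect and, up to scaling, the SHAP score. Apart from trivial cases, the answer depends on one quantity: the factor by which the value of a tuple drops when the number of its substitutes is doubled. If this factor is polynomial, there is an FPRAS for unions of conjunctive queries and for monotone submodular aggregates over them. Otherwise, some fixed conjunctive query has no approximation within any polynomial ratio, assuming the almost-everywhere form of the randomized Gap Exponential-Time Hypothesis. The approximable semivalues include some whose nonzero values are superpolynomially small. Finally, for minimum, average and median over connected non-hierarchical conjunctive queries without self-joins, even the sign of every nontrivial semivalue is #P-hard to compute.

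## 1. Introduction

Shapley characterized his value for cooperative games by a short list of axioms [Sha53]. One of them, efficiency, requires the values of the players to add up to the total wealth. This is essential for dividing money, but less so for measuring influence. Dubey, Neyman and Weber [DNW81] described the measures that remain when efficiency is replaced by mild positivity and normalization requirements. These are the *semivalues*.

Informally, a semivalue is given by a probability distribution $\xi$ on $[0,1]$. To evaluate a player, we draw $p$ from $\xi$, include every other player independently with probability $p$, and take the expected gain from adding our player. The Shapley value arises from the uniform distribution [Owe72], and the Banzhaf index from the point $p=1/2$.

Livshits, Bertossi, Kimelfeld and Sebag [LBKS21] used the Shapley value to measure the contribution of a database fact to a query answer. They compared it with the causal effect [SBSV16], which they identified as the Banzhaf index, and with the SHAP score. They noted that a justification for preferring one measure was still missing. Exact complexity does not supply one, since they proved the same dichotomy for the Shapley value and the causal effect.

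Approximation behaves differently. For a Conjunctive Query (CQ), a nonzero Shapley value is at least inverse polynomial, and so sampling gives a multiplicative approximation. The causal effect lacks this *gap property*. Livshits et al. left its approximability open, as well as that of aggregates other than sums.

In this article, we classify all semivalues with efficiently computable weights, setting aside the trivial ones that are concentrated on $\{0,1\}$. Consider a fact that needs $r$ partners to satisfy the query and is made redundant by any one of $s$ substitutes. Let $w(r,s)$ be its value. We call the semivalue *$r$-doubling* if $w(r,s)/w(r,2s)$ is bounded by a polynomial in $s$. Our results are as follows.

- If the semivalue is $(k-1)$-doubling, it has a multiplicative FPRAS for all unions of CQs with at most $k$ atoms each. Otherwise, for $k\ge2$, some CQ with $k$ atoms has no efficient approximation within any polynomial ratio, assuming almost-everywhere Gap-ETH (defined in Section 2).
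- Under the same assumption, the growth of $w(r,s)/w(r,2s)$ determines the best running time for that CQ, up to polynomial changes in time and input size.
- The gap property is not necessary. For rational $a>1$, the semivalue that picks $p=2^{-j}$ with probability about $2^{-j^a}$ lacks it. Yet it has an FPRAS for all CQs when $a\le2$. Under the ordinary randomized ETH, it does not when $a>2$.
- The algorithm extends to monotone submodular aggregates, such as the maximum of nonnegative values. For minimum, average and median over a connected non-hierarchical CQ without self-joins, the sign of every nontrivial semivalue is #P-hard. This includes the Shapley value.

The lower bound of the dichotomy covers a broad syntactic class of queries. It does not cover every non-hierarchical CQ, and we return to this in Section 6.

Earlier work on multiplicative approximation in query answering fixed the Shapley value and varied the query language. Reshef et al. [RKL20] showed that negation can destroy the gap property. Khalil and Kimelfeld [KK23] showed that a non-redundant conjunctive regular path query either has the gap property or is hard to approximate. Exact computation has been studied for Shapley-like scores [KMSB24], for the Banzhaf index [ADF+24] and for aggregates [SK25]. We are not aware of an earlier classification of the measures themselves by approximability.

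Section 2 gives preliminaries, and Section 3 introduces the doubling condition. Section 4 proves the complexity results. We apply them to specific measures in Section 5 and conclude in Section 6.

## 2. Preliminaries

**Databases.** A database $D$ is a finite set of facts, partitioned into *exogenous* facts $D_{\mathsf x}$ and *endogenous* facts $D_{\mathsf n}$. We use data complexity, so the query is always fixed.

**Conjunctive queries.** A CQ is a rule $q(\vec x)\text{ :- }R_1(\vec t_1),\dots,R_k(\vec t_k)$. Its answers $q(D)$ are the images of $\vec x$ under the homomorphisms from the body to $D$. It is *Boolean* if $\vec x$ is empty, and *self-join-free* if the $R_i$ are distinct. It is *connected* if its atoms form a connected graph, where two atoms are adjacent when they share a variable. It is *non-hierarchical* if there are existential variables $x,y$ such that one atom contains $x$ but not $y$, one contains $y$ but not $x$, and one contains both. A *$k$-UCQ* is a finite union of CQs that have at most $k$ atoms each.

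**Aggregate queries.** An aggregate query $\alpha=\gamma[q]$ maps $D$ to $\gamma(q(D))$, where $\gamma$ is a polynomial-time function from finite sets of tuples to rationals. We say that $\gamma$ is *monotone submodular* if, for every tuple $a$, the gain $\gamma(B\cup\{a\})-\gamma(B)$ is nonnegative and does not increase as $B$ grows. A Boolean query is the special case where $\gamma$ counts the answers.

**Approximation.** A randomized algorithm approximates a nonnegative quantity $v$ *within ratio* $Q$ if it returns a number in $[v/Q,\,Qv]$ with probability at least $2/3$. A (multiplicative) *FPRAS* achieves ratio $1+\epsilon$ with probability $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

**Complexity assumptions.** In Gap-3SAT$_\theta$, we are given a 3CNF formula with $m$ clauses. We must distinguish the case where it is satisfiable from the case where every assignment falsifies at least $\theta m$ clauses. All of the following assumptions concern the worst-case time of bounded-error randomized algorithms.

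- *ETH* [IPZ01]: 3SAT cannot be solved in time $2^{o(m)}$.
- *Gap-ETH* [Din16, MR17]: there are $\theta,\delta>0$ such that every algorithm for Gap-3SAT$_\theta$ takes time at least $2^{\delta m}$ for infinitely many $m$.
- *Almost-everywhere Gap-ETH*: the same holds for all sufficiently large $m$.

We need the last form only because an arbitrary semivalue may behave badly at a very sparse set of database sizes.

## 3. Semivalues of Database Facts

Fix an aggregate query $\alpha$, a database $D$ and a fact $f\in D_{\mathsf n}$. Let $U=D_{\mathsf n}\setminus\{f\}$, and for $E\subseteq U$ let
$$\Delta(E)=\alpha(D_{\mathsf x}\cup E\cup\{f\})-\alpha(D_{\mathsf x}\cup E).$$
A *$p$-random* subset of a set includes each element independently with probability $p$.

**Definition 3.1.** Let $\xi$ be a probability measure on $[0,1]$. For an integer $r\ge0$ and a real $s\ge0$, define the *weight*
$$w(r,s)=\int p^r(1-p)^s\,d\xi(p).$$
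The *semivalue* of $f$ is
$$\mathrm{Val}_\xi(D,\alpha,f)=\int \mathbb E[\Delta(E_p)]\,d\xi(p)=\sum_{E\subseteq U}w(|E|,|U|-|E|)\,\Delta(E),$$
where $E_p$ is a $p$-random subset of $U$.

We call $\xi$ *effective* if, for integers $r$ and $s$, the weight $w(r,s)$ can be computed within a factor $1\pm\eta$ in time polynomial in $r+s$ and $1/\eta$.

We call $\xi$ *trivial* if it is concentrated on $\{0,1\}$. Its value is then a fixed combination of $\Delta(\emptyset)$ and $\Delta(U)$. From here on, $\xi$ is nontrivial. We can therefore fix $0<p_0\le p_1<1$ with $\mu=\xi([p_0,p_1])>0$, and then
$$w(r,s)\ge\mu\,p_0^{\,r}(1-p_1)^s.\tag{3.1}$$

**Example 3.2.** Let $q()\text{ :- }R(x),S(x)$. Suppose that $f=R(0)$ and $S(0),\dots,S(s)$ are endogenous, and that $R(1),\dots,R(s)$ are exogenous. Then $f$ changes the answer exactly when its partner $S(0)$ is present and its substitutes $S(1),\dots,S(s)$ are absent. Its value is $w(1,s)$. This is $1/((s+1)(s+2))$ for the Shapley value and $2^{-s-1}$ for the causal effect. Doubling $s$ divides the former by less than $4$ and the latter by $2^s$. ∎

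**Definition 3.3.** The *doubling ratio* of order $r$ is
$$\rho_r(n)=\sup_{0<s\le n}\frac{w(r,s)}{w(r,2s)}.$$
We say that $\xi$ is *$r$-doubling* if $\rho_r(n)$ is bounded by a polynomial in $n$.

Allowing real $s$ is only a convenience. For $s<1$, the ratio is at most the constant $w(r,0)/w(r,2)$. For $u=\lfloor s\rfloor\ge1$, it is at most $w(r,u)/w(r,4u)\le\rho_r(2u)^2$. In particular, for an effective $\xi$ we can compute, in time polynomial in $n$, a number $K$ with $\rho_r(n)\le K=O(\rho_r(2n)^2)$.

**Lemma 3.4.** The function $s\mapsto\ln w(r,s)$ is nonincreasing and convex on $s>0$. Moreover, $\rho_r(n)\le\rho_{r+1}(n)$.

*Proof.* Monotonicity is clear, and convexity is Hölder's inequality. The ratio $w(r,2s)/w(r,s)$ is the mean of the decreasing function $(1-p)^s$ under the distribution proportional to $p^r(1-p)^s\,d\xi$. By Chebyshev's association inequality, reweighting by the increasing function $p$ cannot raise this mean. ∎

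The doubling condition can be read off the mass of $\xi$ near zero. Let $F_r(t)=\int_{(0,t]}p^r\,d\xi(p)$.

**Proposition 3.5.** Let $r\ge1$.

1. If $0<t\le\frac12$, $\lambda>0$ and $F_r(t/2)\le e^{-\lambda}F_r(t)$, then $\rho_r\big(\lambda/(4t)\big)\ge\frac12e^{\lambda/8}$.
2. The semivalue $\xi$ is $r$-doubling if and only if there is a constant $c$ such that $F_r(t/2)>t^cF_r(t)$ for all $t\in(0,\frac12]$.

*Proof.* For (1), let $s=\lambda/(4t)$. For $p\le t$ we have $(1-p)^s\ge e^{-2st}$, and so $w(r,s)\ge e^{-\lambda/2}F_r(t)$. Splitting the integral at $t/2$ gives
$$w(r,2s)\le F_r(t/2)+(1-t/2)^s\,w(r,s)\le(e^{-\lambda/2}+e^{-\lambda/8})\,w(r,s).$$

For (2), suppose first that $\rho_r$ is polynomially bounded. Then every $\lambda$ that satisfies the premise of (1) is $O(\ln(1/t))$, which gives the condition.

Conversely, assume the condition. Then $F_r(1/4)>0$, so for some $\kappa>0$ we have $F_r(t/2)\ge\kappa t^cF_r(t)$ on all of $(0,1]$. Let $s\ge1$, and let $X$ be a random variable on $[0,1]$ with $\Pr[X\ge p]=(1-p)^s$. Then
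$$w(r,s)=\mathbb E[F_r(X)],\qquad w(r,2s)=\mathbb E\big[F_r(1-\sqrt{1-X})\big]\ge\mathbb E[F_r(X/2)].$$
The event $X\ge1/(2s)$ has probability at least $\frac12$. As $F_r$ is nondecreasing, this event carries at least half of $\mathbb E[F_r(X)]$. Hence $w(r,2s)\ge\frac12\kappa(2s)^{-c}\,w(r,s)$. ∎

## 4. Complexity Results

We prove the dichotomy in Section 4.1, treat aggregates in Section 4.2, and examine semivalues near the boundary in Section 4.3.

### 4.1. Boolean Conjunctive Queries

Our hard queries are defined by a strengthening of the triads of Freire et al. [FGIM15]. Three atoms with variable sets $X_1,X_2,X_3$ form a *separated triad* if the following hold whenever $\{i,j,l\}=\{1,2,3\}$.

- Some variable of $X_i$ lies outside $X_j\cup X_l$.
- There is a sequence of variables outside $X_l$ that starts in $X_i$ and ends in $X_j$, in which every two consecutive variables occur in a common atom.

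A Boolean CQ is *critical* if it is connected, self-join-free and has a separated triad, or if it is the query
$$q_2()\text{ :- }P(x,y,u_1),P(y,z,u_2).$$

**Theorem 4.1.** Let $\xi$ be an effective nontrivial semivalue, and let $k\ge2$.

1. If $\xi$ is $(k-1)$-doubling, then $\mathrm{Val}_\xi(D,q,f)$ has an FPRAS for every Boolean $k$-UCQ $q$.
2. Otherwise, assuming almost-everywhere Gap-ETH, there is no critical CQ $q$ with $k$ atoms and no constant $c$ for which $\mathrm{Val}_\xi(D,q,f)$ can be approximated within ratio $|D|^c$ in polynomial time.

**Example 4.2.** The query $q()\text{ :- }A(x),B(y),C(z),W(x,y,z)$ is critical. So is, for every $k\ge3$, the query
$$q_k()\text{ :- }R(x,y,u_1),S(y,z,u_2),T(z,x,u_3),A_4(x),\dots,A_k(x).$$
Critical queries thus exist for all $k\ge2$. Under the assumptions of Theorem 4.1, $\xi$ has an FPRAS for all Boolean CQs if and only if it is $r$-doubling for all $r$. ∎

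#### 4.1.1. Tractability side

We prove a stronger statement, which applies to every effective nontrivial semivalue and also covers aggregates.

**Theorem 4.3.** Let $\xi$ be effective and nontrivial. Let $\alpha=\gamma[q]$, where $q$ is a $k$-UCQ and $\gamma$ is monotone submodular. Given a number $K\ge\rho_{k-1}(|D|)$, we can approximate $\mathrm{Val}_\xi(D,\alpha,f)$ within ratio $1+\epsilon$, with probability $1-\delta$, in time polynomial in $|D|$, $K$, $1/\epsilon$ and $\log(1/\delta)$.

Without the gap property, the value may be too small to observe by sampling. The idea is to split it into a factor given by the weights, which we know, and a probability, which we sample. We then show that the values of $p$ at which this probability is tiny contribute little.

A family $\mathcal A$ of sets is a *downset* if it is closed under taking subsets. The next lemma is due to Birnbaum, Esary and Marshall [BEM66]. We include its short proof.

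**Lemma 4.4.** Let $G(x)$ be the probability that a $(1-x)$-random subset of a finite set belongs to a given downset. Then $G(x^\beta)\ge G(x)^\beta$ for all $\beta\in(0,1]$.

*Proof.* We use induction on the number of elements. With no elements, $G$ is the constant $0$ or $1$. Otherwise, conditioning on one element gives $G(x)=xG_0(x)+(1-x)G_1(x)$, where $G_0\ge G_1$ are the probabilities of two downsets. Writing $G_i$ for $G_i(x)$, the induction hypothesis gives
$$G(x^\beta)\ge(xG_0)^\beta+G_1^\beta-(xG_1)^\beta\ge\big(xG_0+(1-x)G_1\big)^\beta.$$
The last step holds because $u\mapsto(u+(1-x)G_1)^\beta-u^\beta$ is nonincreasing and $xG_0\ge xG_1$. ∎

The main inequality says that, up to a constant factor, no downset is harder to sample than the one in Example 3.2.

**Lemma 4.5.** Let $\mathcal A$ be a downset over at most $n$ elements, and let $g(p)$ be the probability that a $p$-random subset belongs to $\mathcal A$. If $K\ge\rho_r(n)$, then
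$$\int p^r\sqrt{g(p)}\,d\xi\le4K\int p^rg(p)\,d\xi.$$

*Proof.* Note that $K\ge1$, so the claim is clear if $g$ is the constant $0$ or $1$. Otherwise, $g$ decreases continuously from $g(0)=1$ to $g(1)=0$. Choose $p^*\in(0,1)$ and $s>0$ such that
$$g(p^*)=(1-p^*)^s=\frac1{4K^2}.$$
Since $\emptyset\in\mathcal A$, we have $g(p^*)\ge(1-p^*)^n$, and so $s\le n$. Thus $w(r,s/2)\le K\,w(r,s)$.

For $0<p\le p^*$, write $1-p=(1-p^*)^\beta$. For $p^*\le p<1$, write $1-p^*=(1-p)^\beta$. In both cases Lemma 4.4 applies, and together with the values at $0$ and $1$ it gives
$$g(p)\ge(1-p)^s\ \text{ for }p\le p^*,\qquad g(p)\le(1-p)^s\ \text{ for }p\ge p^*.\tag{4.1}$$

Let $I=\int p^rg\,d\xi$. For $p>p^*$ we have $(1-p)^s\le(1-p)^{s/2}/(2K)$. With the first half of (4.1), this gives
$$w(r,s)\le I+\frac{w(r,s/2)}{2K}\le I+\frac{w(r,s)}2.$$
Hence $w(r,s)\le2I$.

We now split $\int p^r\sqrt g\,d\xi$ at $p^*$. For $p\le p^*$ we have $\sqrt g\le2Kg$, so this part is at most $2KI$. By the second half of (4.1), the other part is at most $w(r,s/2)\le K\,w(r,s)\le2KI$. ∎

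*Proof of Theorem 4.3.* We first decompose $\Delta$, in the spirit of Karp, Luby and Madras [KLM89]. List the homomorphisms $h_1,\dots,h_M$ from the disjuncts of $q$ to $D$ whose image contains $f$. There are polynomially many. Let $a_j$ be the answer that $h_j$ produces, and let $S_j$ be the set of facts of $U$ in its image. Then $r_j=|S_j|\le k-1$. Define
$$B_j(E)=q(D_{\mathsf x}\cup E)\cup\{a_i\mid i<j,\ S_i\subseteq E\},\qquad d_j(E)=\gamma(B_j(E)\cup\{a_j\})-\gamma(B_j(E)).$$
Since $B_{M+1}(E)=q(D_{\mathsf x}\cup E\cup\{f\})$, telescoping gives $\Delta(E)=\sum_{j:\,S_j\subseteq E}d_j(E)$. Therefore,
$$\mathrm{Val}_\xi(D,\alpha,f)=\sum_{j=1}^MV_j,\qquad V_j=\int p^{r_j}\,\mathbb E[d_j(S_j\cup E_p)]\,d\xi,$$
where $E_p$ is now a $p$-random subset of $U\setminus S_j$. The set $B_j(E)$ grows with $E$, so $d_j$ is nonnegative and nonincreasing.

> **Algorithm** ApproxVal$(D,f,K,\epsilon)$
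>
> 1. Set $L=\lceil(64K/\epsilon)^2\rceil$.
> 2. For each $j$, let $m_j=|U\setminus S_j|$ and draw $L$ independent uniform permutations of $U\setminus S_j$.
> 3. For each such permutation $\sigma$, with $\sigma_i$ denoting the set of its first $i$ facts, compute
> $$Y_j=\sum_{i=0}^{m_j}\binom{m_j}{i}\,w(r_j+i,\,m_j-i)\,d_j(S_j\cup\sigma_i).$$
> 4. Let $\bar Y_j$ be the average of these $L$ numbers, and return $\sum_j\bar Y_j$.

Assume for now that the weights are exact, and fix $j$. Generate $\sigma$ by giving the facts independent uniform times in $[0,1]$, and let $E_p$ consist of the facts with time below $p$. Given $\sigma$, the set $E_p$ equals $\sigma_i$ with probability $\binom{m_j}{i}p^i(1-p)^{m_j-i}$. Hence $Y_j=\mathbb E[Y'_j\mid\sigma]$, where
$$Y'_j=\int p^{r_j}d_j(S_j\cup E_p)\,d\xi=\int_0^\infty\!\!\int p^{r_j}\,\mathbf 1[E_p\in\mathcal A_u]\,d\xi\,du$$
and $\mathcal A_u=\{E\mid d_j(S_j\cup E)>u\}$. Each $\mathcal A_u$ is a downset. Let $g_u(p)=\Pr[E_p\in\mathcal A_u]$.

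An average of $L$ independent indicators with mean $g$ has expected absolute error at most $\sqrt{g/L}$. By Jensen's inequality, conditioning on the permutations does not increase the expected absolute error. Using Lemmas 3.4 and 4.5, we get
$$\mathbb E\,|\bar Y_j-V_j|\le\int_0^\infty\!\!\int p^{r_j}\sqrt{\frac{g_u}L}\,d\xi\,du\le\frac{4K}{\sqrt L}\int_0^\infty\!\!\int p^{r_j}g_u\,d\xi\,du\le\frac{\epsilon}{16}V_j.$$

Summing over $j$ and applying Markov's inequality, the output is within a factor $1\pm\epsilon/4$ of the value with probability at least $3/4$. All terms are nonnegative, so using weights that are accurate within $1\pm\epsilon/8$ changes the output by at most that factor. For $\epsilon\le1$, the overall ratio is at most $1+\epsilon$. The median of $O(\log(1/\delta))$ runs has the required confidence. ∎

This proves part (1) of Theorem 4.1.

#### 4.1.2. Hardness side

We show that the dependence on the doubling ratio cannot be avoided. Part (2) of Theorem 4.1 follows from part (1) of the next theorem.

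**Theorem 4.6.** Let $\xi$ be effective and nontrivial, let $q$ be a critical CQ with $k$ atoms, and write $\rho=\rho_{k-1}$. Suppose that $\mathrm{Val}_\xi(D,q,f)$ can be approximated within ratio $|D|^c$ in time $T(|D|)$, where $T$ is nondecreasing.

1. Under almost-everywhere Gap-ETH, $\rho(n)\le(n\,T(n^5))^{O(1)}$ for all large $n$.
2. Under Gap-ETH, $T$ is not polynomial if $\ln\rho(n)/\ln n\to\infty$.
3. Under ETH, $T$ is not polynomial if $\ln\rho(n)\ge(\ln n)^{1+\beta}$ for some $\beta>0$ and all large $n$.
4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $T$ is not polynomial if $\ln\rho(n)\ge n^\beta$ for some $\beta>0$ and all large $n$.

The reduction is from vertex cover. Let $\Gamma$ be a simple graph without isolated vertices, and orient each edge arbitrarily. The *subdivision* $H$ of $\Gamma$ replaces each edge $e=(u,v)$ with a path $u,e',e'',v$. The minimum size of a vertex cover satisfies $\tau(H)=\tau(\Gamma)+|E(\Gamma)|$.

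We first encode $H$ in a database, with many copies of each vertex. The treatment of triads adapts a construction of Freire et al. [FGIM15].

**Lemma 4.7.** Let $q$ be critical with $k$ atoms. Given a subdivision $H$ with $N$ vertices and an integer $b\ge1$, we can construct, in time polynomial in $N$ and $b$, a database $D_b$ with $O(Nb^3)$ facts and a fact $f$ such that
$$w(k-1,\,b\,\tau(H))\le\mathrm{Val}_\xi(D_b,q,f)\le2^N\,w(k-1,\,b\,\tau(H)).$$

*Proof.* We first build a database whose endogenous facts are $b$ *copies* of each vertex of $H$. It will have the following property: a set of endogenous facts, together with the exogenous ones, satisfies $q$ exactly when it contains copies of two adjacent vertices.

For $q_2$, the copies of a vertex $u$ of $\Gamma$ are $P(u^-,u^+,i)$ for $1\le i\le b$. For an edge $e=(u,v)$, the copies of $e'$ are $P(u^+,e,i)$, and those of $e''$ are $P(e,v^-,i)$. Two facts join exactly when their vertices are adjacent in $H$.

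Now suppose that $q$ has a separated triad $R_1,R_2,R_3$ with variable sets $X_1,X_2,X_3$. For every edge $e=(u,v)$, consider the three triples
$$(u,u,e),\qquad(v,u,e),\qquad(v,v,e).$$
The *$l$-side* of a triple $\vec c$ is obtained by deleting its $l$th coordinate. For each of these triples $\vec c$ and each $\vec\imath\in\{1,\dots,b\}^3$, define an assignment to the variables of $q$. The value of a variable $x$ records $c_l$ for every $l$ such that $x\notin X_l$. If $x$ belongs to exactly one set $X_l$, then its value also records $i_l$. The database consists of the images of all atoms under all these assignments.

No variable of $X_l$ records $c_l$, or an index other than $i_l$. Some variable of $X_l$ records both the $l$-side and $i_l$, because the triad is separated. The $R_l$-facts therefore correspond exactly to pairs of an $l$-side and an index. The endogenous facts are the following, and all others are exogenous:

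- the $R_3$-facts with side $(u,u)$, which are the copies of the vertex $u$;
- for $e=(u,v)$, the $R_1$-facts with side $(u,e)$, which are the copies of $e'$;
- for $e=(u,v)$, the $R_2$-facts with side $(v,e)$, which are the copies of $e''$.

The endogenous sides of the three triples of $e$ correspond to $\{u,e'\}$, $\{e',e''\}$ and $\{e'',v\}$, respectively. Hence, copies of two adjacent vertices satisfy $q$.

Conversely, consider any homomorphism from $q$. Take the sequence of variables that leads from $X_i$ to $X_j$ outside $X_l$. Each of these variables records coordinate $l$. Consecutive ones occur in a common atom, and as there are no self-joins, this atom is mapped to its own image under a single assignment. So the sides of the $R_i$-fact and the $R_j$-fact agree on coordinate $l$.

The three sides thus come from one triple $(c_1,c_2,e)$, where $e=(u,v)$ and $c_1,c_2\in\{u,v\}$. The triple $(u,v,e)$ is impossible, since the $3$-side $(u,v)$ would require an edge oriented from $v$ to $u$. Hence the triple is one of the three above, and the homomorphism uses copies of two adjacent vertices.

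To obtain $D_b$, add one image of the body of $q$ with distinct fresh constants for the variables. Make its $k$ facts endogenous, and let $f$ be one of them. Since $q$ is connected, no homomorphism uses both old and new facts. So $f$ changes the answer exactly when its $k-1$ partners are present and the vertices that have no copy present form a vertex cover of $H$.

In a $p$-random set, each vertex has no copy with probability $(1-p)^b$, independently of the others. Considering one minimum cover, and then a union bound over all covers, the probability of forming a cover lies between $(1-p)^{b\tau(H)}$ and $2^N(1-p)^{b\tau(H)}$. Multiplying by $p^{k-1}$ and integrating gives the claim. ∎

Next, we choose $b$ so that the database sits at a scale where the weights fall quickly.

**Lemma 4.8.** In the setting of Theorem 4.6, for every $\theta>0$ there are a constant $C$ and a randomized algorithm for Gap-3SAT$_\theta$ with the following property. For every $n\ge C$ such that
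$$\ln\rho(n)\ge C\,(m+\ln n),\tag{4.2}$$
the algorithm takes time $(n\,T(n^5))^{O(1)}$ on formulas with $m$ clauses.

*Proof.* The reductions of Papadimitriou and Yannakakis [PY91] turn the formula into a bounded-degree graph with $\Theta(m)$ vertices, with a gap of $\Omega(m)$ between the minimum vertex covers in the two cases. Subdividing it, we get a graph $H$ with $N=\Theta(m)$ vertices and integers $1\le t<t'\le N$. In the satisfiable case $\tau(H)\le t$, and in the other case $\tau(H)\ge t'$. Moreover, $t'-t\ge\zeta N$ for a constant $\zeta>0$.

Write $w(s)$ for $w(k-1,s)$, let $\hat w(s)$ be an approximation within a factor of $2$, and let $Q_b=|D_b|^c$. The algorithm searches $b=1,2,\dots$ until
$$\hat w(bt)>4\cdot2^NQ_b^2\,\hat w(bt').\tag{4.3}$$
It then approximates $\mathrm{Val}_\xi(D_b,q,f)$ and accepts if the estimate is at least $\hat w(bt)/(2Q_b)$.

By Lemma 4.7, a successful estimate meets this threshold in the satisfiable case. In the other case it is at most $2Q_b2^N\hat w(bt')$, which is below the threshold. We run an exhaustive search over assignments in parallel, so that the algorithm always halts.

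It remains to show that (4.2) yields some $b\le n$ that satisfies (4.3). Choose $s\le n$ such that $\Lambda=\ln(w(s)/w(2s))$ is at least $\ln\rho(n)-1$. By (3.1), $\Lambda=O(1+s)$. So for a large enough $C$, condition (4.2) forces $N\le s$.

Let $b=\lfloor s/N\rfloor$. Then $bt'\le s$ and $b(t'-t)\ge\zeta s/2$. By convexity, $\ln w$ falls at least as steeply on $[bt,bt']$ as on $[s,2s]$. Hence
$$\ln w(bt)-\ln w(bt')\ge b(t'-t)\cdot\frac\Lambda s\ge\frac{\zeta\Lambda}2.$$
Since $N,b\le n$, we have $|D_b|\le n^5$ for large $n$. Thus (4.3) holds whenever $\zeta\Lambda/2>(N+4)\ln2+10c\ln n$. This follows from (4.2) for a large enough $C$. ∎

*Proof of Theorem 4.6.* For (1), let $n$ be large. If $\ln\rho(n)<2C\ln n$, there is nothing to prove. Otherwise, $m=\lfloor\ln\rho(n)/(2C)\rfloor$ is large and satisfies (4.2). Lemma 4.8 and the hypothesis then give
$$(n\,T(n^5))^{O(1)}\ge2^{\delta m}\ge\rho(n)^{\Omega(1)}.$$

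For the remaining parts, suppose that $T$ is polynomial.

In (2), for every fixed $\delta'>0$, the choice $n=\lceil2^{\delta'm}\rceil$ satisfies (4.2) for all large $m$. We then solve Gap-3SAT$_\theta$ in time $2^{O(\delta'm)}$, which contradicts Gap-ETH for a small enough $\delta'$.

In (3), take $n=\lceil\exp(m^{1/(1+\beta/2)})\rceil$. This solves Gap-3SAT$_\theta$ in time $\exp(O(m^{1/(1+\beta/2)}))$. Dinur's PCP theorem [Din07] reduces 3SAT with $m_0$ clauses to Gap-3SAT$_\theta$ with $m_0\,\mathrm{polylog}(m_0)$ clauses, for a constant $\theta$. We thus solve 3SAT in time $2^{o(m_0)}$.

In (4), we can take $n$ polynomial in $m$, and the same reduction puts 3SAT in BPP. ∎

### 4.2. Aggregate Functions over Conjunctive Queries

Counting and counting distinct values are monotone submodular. So are the sum and the maximum of nonnegative values, where the aggregate of the empty set is $0$. Theorem 4.3 therefore gives the following.

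**Corollary 4.9.** Every effective, nontrivial, $(k-1)$-doubling semivalue has an FPRAS for count, count-distinct, and the sum and maximum of nonnegative values, over every $k$-UCQ.

For the other standard aggregates, no choice of a nontrivial semivalue helps. Below, values are rationals written in binary. The median of an even number of values is the mean of the two middle ones.

**Theorem 4.10.** Let $\xi$ be any nontrivial semivalue. Let $q$ be a connected, non-hierarchical, self-join-free CQ with a head variable $z$, and let $\alpha$ be the minimum, average or median of the $z$-values of the answers. Deciding whether $\mathrm{Val}_\xi(D,\alpha,f)>0$ is #P-hard under Turing reductions, even if all $z$-values are positive.

A multiplicative approximation of any ratio preserves the sign. Hence there is none in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Let $\varphi$ be a disjunction of terms $X_u\wedge Y_v$, where the $X_u$ and $Y_v$ are Boolean variables and some $Y_v$ may be fixed to true. Let
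$$\Pi(\varphi)=\int\Pr\nolimits_p[\neg\varphi]\,d\xi,$$
where each unfixed variable is true with probability $p$.

*Step 1: signs determine $\Pi(\varphi)$.* Let $x,y$ witness that $q$ is non-hierarchical. Let $R_x$ be an atom with $x$ but not $y$, and let $R_y$ be an atom with $y$ but not $x$. For every term $X_u\wedge Y_v$, add the image of the body under the assignment that maps $x$ to $u$, $y$ to $v$, $z$ to a chosen number, and all other variables to one constant. The $R_x$-facts and $R_y$-facts of the unfixed variables are endogenous, and all other facts are exogenous. Some atom contains both $x$ and $y$, so this part produces its single answer exactly when $\varphi$ holds.

Using fresh constants, we can add a part that produces one answer exactly when a new fact $f$ is present, and a fully exogenous part that always produces one answer. As $q$ is connected and self-join-free, the parts do not interact when their $z$-values are distinct. For a rational $t\in(0,1)$, choose the $z$-values as follows.

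| Aggregate | Always present | Present with $f$ | Present with $\varphi$ |
|---|---|---|---|
| minimum | (no such part) | $1-t$ | $1$ |
| average | $1$ | $3-2t$ | $5+2t$ |
| median | $1$ | $3-2t$ | $5-2t$ |

In every row, adding $f$ changes the aggregate by $1-t$ if $\varphi$ is false and by $-t$ if $\varphi$ is true. So the value of $f$ is $\Pi(\varphi)-t$. Binary search on $t$ finds $\Pi(\varphi)$ within $2^{-\ell}$ using $\ell$ oracle calls.

*Step 2: $\Pi$ counts independent sets.* Counting the independent sets of a bipartite graph is #P-hard [PB83]. Take such a graph with $N$ vertices and at least one edge. Let
$$Z(\omega)=\sum_{C}\omega^{|C|}(1-\omega)^{N-|C|}=\sum_{j=1}^Nc_j\,\omega^j,$$
where $C$ ranges over the vertex covers. The $c_j$ are integers with $\sum_j|c_j|\le3^N$, and the number of independent sets is $2^NZ(1/2)$.

Take $b$ variables for each vertex, and a term for every two variables of adjacent vertices. Add $s$ further terms, each consisting of a fresh variable and a variable fixed to true. The resulting formula $\varphi_s$ satisfies $\Pr_p[\neg\varphi_s]=(1-p)^sZ((1-p)^b)$. For every integer $a\ge0$, the binomial theorem gives
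$$V:=\sum_{s=0}^a(-1)^s\binom as\Pi(\varphi_s)=\int p^aZ((1-p)^b)\,d\xi=\sum_{j=1}^Nc_j\,w(a,bj).$$
By Step 1, we can compute $V$ to polynomially many bits. The same holds for each weight $w(a,bj)$, by using formulas that have only the further terms.

Let $\kappa=4^{-N-1}$. Choose $b=O(N)$ such that $(1-p_0/2)^b\le\kappa/2$, and then $a=O(N^2)$ such that $2^{-a}\le\frac\kappa2\,\mu(1-p_1)^{bN}$. For $s\le bN$, splitting the integral at $p_0/2$ and using (3.1) gives
$$w(a,s+b)\le(p_0/2)^a+\tfrac\kappa2\,w(a,s)\le\kappa\,w(a,s).$$
It follows that
$$\Big(V-\sum_{i<j}c_i\,w(a,bi)\Big)\Big/\,w(a,bj)$$
is within $3^N\kappa\le\frac14$ of the integer $c_j$. By (3.1), the denominators are at least $2^{-O(N^2)}$, so polynomially many bits suffice. We recover $c_1,\dots,c_N$ in turn by rounding. ∎

### 4.3. Semivalues near the Boundary

Our examples give the point $2^{-j}$ a mass proportional to $2^{-e_j}$. Here $e_1=1$, and each $e_j$ is either $\infty$ or an easily computed integer between $j$ and a polynomial in $j$. Such semivalues are effective. Indeed, before normalization the term $j=1$ contributes $2^{-1-r-s}$ to $w(r,s)$, while the terms $j>J$ contribute at most $2^{-J}$.

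**Proposition 4.11.** For a rational $a>1$, let $\xi_a$ be given by $e_j=\lceil j^a\rceil$. Then $\xi_a$ lacks the gap property. If $a\le2$, it has an FPRAS for every Boolean UCQ. If $a>2$ and ETH holds, it has no polynomial-time approximation within a polynomial ratio for any critical CQ.

*Proof.* Splitting the sum at $j=\frac12\log_2s$ shows that
$$0<w(1,s)=O\big(e^{-\sqrt s}+2^{-(\frac12\log_2s)^a}\big).$$
So the values in Example 3.2 are nonzero and superpolynomially small.

Let $r\ge1$ and $2^{-j}\in(t/2,t]$. Then $F_r(t)=\Theta(2^{-j^a-rj})$, and so
$$F_r(t)/F_r(t/2)=2^{(j+1)^a-j^a+O(1)}.$$
For $a\le2$, this is polynomial in $1/t$, and Proposition 3.5(2) and Theorem 4.1(1) apply. For $a>2$, Proposition 3.5(1) with $t=n^{-1/2}$ gives $\ln\rho_r(n)=\Omega((\ln n)^{a-1})$, and Theorem 4.6(3) applies. ∎

The dependence of Theorem 4.1 on the number of atoms is real.

**Proposition 4.12.** For every $r\ge1$, some effective semivalue is $r$-doubling but not $(r+1)$-doubling. It has an FPRAS for all Boolean $(r+1)$-UCQs but, under almost-everywhere Gap-ETH, not for $q_{r+2}$.

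*Proof.* Let $J_1=1$ and $J_{i+1}=(J_i+1)^2$. Set $e_j=j+(r+1)J_i(j-J_i)$ if $J_i\le j\le2J_i$ for some $i$, and $e_j=\infty$ otherwise. Under $p^r\,d\xi$, the point $2^{-j}$ of the $i$th block has mass proportional to
$$2^{-(r+1)(j+J_i(j-J_i))}.$$
From one point of the support to the next, this mass falls by a factor between $2$ and $2^{(r+1)(j+1)}$. Halving $t$ passes at most one point, so $F_r(t)/F_r(t/2)$ is polynomial in $1/t$.

For $t=2^{-2J_i}$, the next point of the support is $2^{-J_{i+1}}$. The points below $t$ together have no more mass under $p^r\,d\xi$ than $t$ itself. Hence
$$F_{r+1}(t)/F_{r+1}(t/2)\ge2^{J_{i+1}-2J_i}>2^{J_i^2},$$
which is not polynomial in $1/t$. The claims follow from Proposition 3.5(2) and Theorem 4.1. ∎

## 5. Related Measures

We now place the familiar measures in the classification. All of the semivalues below have rational weights that are computable in polynomial time.

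**Shapley and Beta Shapley values.** For the Shapley value,
$$w(r,s)=\frac{r!}{(s+1)\cdots(s+r+1)},$$
and so $\rho_r(n)\le2^{r+1}$. Algorithm ApproxVal thus needs $O(4^k/\epsilon^2)$ permutations per homomorphism, regardless of the size of the database.

The Beta Shapley values [KZ22] have densities proportional to $p^{a-1}(1-p)^{b-1}$. For rational $a,b>0$ we have $F_r(t)=\Theta(t^{r+a})$ on $(0,\frac12]$. They are therefore $r$-doubling for all $r$, and have an FPRAS for every Boolean UCQ.

**Causal effect.** Here $\xi$ is the point $1/2$, and $\rho_r(n)=2^n$.

**SHAP score.** In the version described by Livshits et al. [LBKS21], the wealth of a coalition is the expected answer when its facts are certain and every other endogenous fact has probability $1/2$. For a $p$-random coalition, each fact of $U$ is then present with probability $(1+p)/2$. Adding $f$ to the coalition raises its probability from $1/2$ to $1$. The score is thus half of the semivalue where $\xi$ is uniform on $[1/2,1]$, for which $\rho_r(n)\ge2^n$.

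Theorem 4.6(4) now shows that the FPRAS of the Shapley value has no counterpart for either of these two measures.

**Corollary 5.1.** Let $q$ be a critical CQ. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither the causal effect nor the SHAP score of a fact for $q$ can be approximated within a polynomial ratio in polynomial time.

**Other measures.** Causal responsibility [MGMS10] and the measures based on minimal supports [BFL25] are not semivalues of the query game. Our classification does not apply to them.

## 6. Conclusions

Under almost-everywhere Gap-ETH, an effective nontrivial semivalue can be approximated for all CQs exactly when doubling the substitutes of a fact costs it at most a polynomial factor. This gives a computational reason to prefer the Shapley value over the causal effect and the SHAP score. It also shows that neither efficiency nor the gap property is needed for approximability.

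The classification is complete in the measure, but not in the query. For hierarchical self-join-free Boolean CQs, the algorithm of Livshits et al. counts, for every size, the coalitions where a fact changes the answer. Every effective semivalue is then approximable. For critical CQs, the doubling condition is the exact boundary. We do not know the boundary for the queries in between, such as $q()\text{ :- }R(x),S(x,y),T(y)$. This query encodes independent sets of bipartite graphs, which can be counted approximately in subexponential time [LY26], so its boundary may well be different. It also remains open whether the gap version of ETH can be avoided in Theorem 4.1.
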